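# Node-Wise Optimal Decentralized Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ nodes minimizes $\sum_i f_i(x_i)$ subject to $\sum_i(A_ix_i-b_i)=0$, where the $f_i$ are smooth and strongly convex. In the best known first-order method, every node computes $O(\sqrt{\kappa_f}\log\frac1\varepsilon)$ gradients and $O(\sqrt{\kappa_f\kappa_A}\log\frac1\varepsilon)$ products with its constraint matrix. Under the same assumptions we keep the first count and reduce the second to $O((1+\sqrt{\kappa_f\kappa_A/n})\log\frac1\varepsilon)$, in expectation. The order of the communication complexity is unchanged on paths, square grids and complete graphs, and grows by at most a factor $O(\log n)$ in general.

For heterogeneous nodes, both local counts are governed by the node's own condition numbers. In the linear-span model we prove matching lower bounds that hold at all nodes simultaneously, and we show that deterministic methods cannot obtain the $\sqrt n$ saving. The upper bounds extend to inequality and conic coupling under a full row rank condition.

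## 1 Introduction

This paper studies the problem

$$\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_ix_i-b_i)=0, \tag{1}$$

with $A_i\in\mathbb R^{m\times d_i}$ and $b_i\in\mathbb R^m$. The triple $(f_i,A_i,b_i)$ is private to node $i$ of a connected undirected graph $\mathcal G$. A node can evaluate $\nabla f_i$, multiply a vector by $A_i$ or $A_i^\top$ (a *product*), and exchange vectors of $\mathbb R^m$ with its neighbors.

Let $\kappa_f,\kappa_A,\kappa_W$ be the condition numbers of the objectives, the constraints and the network. Yarmoshik et al. [1, Theorem 1] reach accuracy $\varepsilon$ with

$$O\big(\sqrt{\kappa_f}\log\tfrac1\varepsilon\big),\qquad O\big(\sqrt{\kappa_f\kappa_A}\log\tfrac1\varepsilon\big),\qquad O\big(\sqrt{\kappa_f\kappa_A\kappa_W}\log\tfrac1\varepsilon\big)$$

gradients per node, products per node and communication rounds, respectively. Their matching lower bounds count synchronized rounds, and a round is charged whether one node computes in it or all do. Those bounds leave open how much work the nodes have to perform. The distinction matters in several applications.

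- **Large networks.** If the $A_i$ are dense, a product costs $md_i$ operations, while a message holds only $m$ numbers. Products can then dominate the total cost.

- **Vertical federated learning.** Here $A_i$ is the feature block of party $i$. One party holds the loss, and the others often hold only quadratic regularizers. A common schedule makes all parties work at the pace of the hardest objective and the largest block.

- **Resource allocation.** Agents differ widely in size, and shared capacities are often inequalities.

To include the last case, we also treat

$$\min_x\ \sum_{i=1}^n f_i(x_i)+h\Big(\sum_{i=1}^n(A_ix_i-b_i)\Big), \tag{2}$$

where $h$ is proper, closed and convex, and every node can evaluate its proximal operator. Problem (1) is the case where $h$ is the indicator of $\{0\}$.

**Paper organization.** Section 2 compares our results with earlier work, and Section 3 fixes the assumptions. Section 4 builds the method. Section 5 states the upper and lower bounds. The proofs are in the appendix.

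## 2 Related work and our contribution

The method of [1] applies the algorithm of Salim et al. [3] to a lifted form of (1), with the Chebyshev acceleration of Scaman et al. [2]. It has since been extended to mixed [4] and cross-coupled [5] affine constraints. Both extensions list the bounds of [1] as the optimal ones for (1). Li and Lau [6] give accelerated methods for (2). Their bounds for the full row rank case contain extra logarithms and a larger gradient count.

In centralized optimization, randomization is known to save a factor $\sqrt n$ for sums of $n$ terms [7, 8], and deterministic methods cannot do the same [9]. Nonuniform sampling adapts to unequal blocks [10]. Wang and Zhang [11] apply variance reduction to the dual of a multi-block problem, which involves the conjugates $f_i^*$. Li and Grigas [12] study block-coordinate methods for separable affinely constrained problems, in a model where one oracle call accesses both the gradient and the matrix of a block. Decentralized finite-sum methods such as [13] sample among the terms held by one node, under consensus constraints.

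Another line of work counts different oracles separately. It includes gradient sliding [14], optimal methods for bilinear saddle-point problems [15], and recent block-wise bounds for multiblock saddle-point problems [16].

To our knowledge, no earlier method for (1) combines the randomized product count, the accelerated gradient count and an accelerated communication count.

**Table 1.** Complexities under the assumptions of [1], with $\log\frac1\varepsilon$ omitted. Here $n_0\ge\min\{n,\sqrt{\kappa_W}\}$ is the least number of nodes in a ball of radius $\lceil\sqrt{\kappa_W}\rceil$.

| Reference | Gradients per node | Products per node | Communication rounds |
|---|---|---|---|
| [1], [4] | $\sqrt{\kappa_f}$ | $\sqrt{\kappa_f\kappa_A}$ | $\sqrt{\kappa_f\kappa_A\kappa_W}$ |
| [6, Table II]† | $\kappa_f\sqrt{\kappa'}$ | $\sqrt{\kappa_f\kappa'}$ | $\sqrt{\kappa_f\kappa'\kappa_W}$ |
| Corollary 1(a) | $\sqrt{\kappa_f}$ | $1+\sqrt{\kappa_f\kappa_A/n_0}$ | $\sqrt{\kappa_f\kappa_A\kappa_W}$ |
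| Corollary 1(b) | $\sqrt{\kappa_f}$ | $1+\sqrt{\kappa_f\kappa_A/n}$ | $\sqrt{\kappa_f\kappa_A\kappa_W}\log\frac{2n}{n_0}$ |
| Lower bound, randomized (Theorem 2) | $\sqrt{\kappa_f-1}$ | $\sqrt{\kappa_f\kappa_A/n}$ | |
| Lower bound, deterministic (Theorem 3) | | $\sqrt{\kappa_f\kappa_A}$ on average | |

† Up to further logarithms, under full row rank, with its own constraint condition number $\kappa'$.

Our contribution has three parts.

1. We reduce the product count of [1] by a factor of up to $\sqrt n$. A factor of up to $\sqrt{n_0}$ is gained on every graph with no loss in the other two counts.
2. We give each node its own gradient and product bounds, with no additional logarithms. They hold for (2) as well as (1).
3. We prove that both local bounds are optimal at all nodes at once, and that randomization is necessary.

The main difficulty is that a node must respond to every dual update while it multiplies by its matrix only rarely. We resolve this with *virtual iterates*, which are defined at every step but computed only at random times. The known tools used in the construction are credited where they appear.

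## 3 Mathematical setting and assumptions

We write $\lambda^+_{\min}$ for the smallest positive eigenvalue, $\mathrm{col}$ for vertical stacking, $e_i$ for coordinate vectors, and $P=\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 1.** Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $L_i\ge\mu_i>0$.

Put $\kappa_i=L_i/\mu_i$, $\|x\|_\mu^2=\sum_i\mu_i\|x_i\|^2$ and $S=\sum_iA_iA_i^\top/L_i$.

**Assumption 2.** Either the problem is (1), it is feasible and $S\ne0$; or the problem is (2) and $S\succ0$. The known positive constants $\lambda,\chi_i,\chi$ satisfy

$$\lambda\le\lambda^+_{\min}(S),\qquad \frac{\|A_i\|^2}{\mu_i}\le\lambda\chi_i,\qquad \lambda_{\max}\Big(\sum_i\frac{A_iA_i^\top}{\mu_i}\Big)\le\lambda\chi. \tag{3}$$

Necessarily $\chi\ge1$. Let $\chi_{\max}=\max_i\chi_i$. After decreasing the constants if needed, we may assume $\chi_{\max}\le\chi\le\sum_i\chi_i$.

**Assumption 3.** The gossip matrix $W\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite. Its off-diagonal entries vanish outside the edges of $\mathcal G$, and its kernel is spanned by $\mathbf 1$. Its positive eigenvalues lie in a known interval whose endpoints have ratio $\kappa_W$.

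In a *communication round*, each node sends a vector of $\mathbb R^m$ to its neighbors. A multiplication by $W$ takes one round. We denote the diameter of $\mathcal G$ by $\Delta$, and the least cardinality of a ball of radius $\lceil\sqrt{\kappa_W}\rceil$ by $n_0$.

The assumptions of [1], which we call the *uniform setting*, are

$$L_i=L_f,\qquad \mu_i=\mu_f,\qquad \|A_i\|^2\le L_A,\qquad \mu_A\le\lambda^+_{\min}\Big(\frac1n\sum_iA_iA_i^\top\Big),$$

with $\kappa_f=L_f/\mu_f$ and $\kappa_A=L_A/\mu_A$. They imply ours with

$$\kappa_i=\kappa_f,\qquad\lambda=\frac{n\mu_A}{L_f},\qquad\chi_i=\frac{\kappa_f\kappa_A}{n},\qquad\chi=\kappa_f\kappa_A. \tag{4}$$

In both cases of Assumption 2, there is a unique solution $x^*$ and a multiplier $\nu^*\in\operatorname{range}S$ such that

$$\nabla f_i(x_i^*)+A_i^\top\nu^*=0,\qquad\sum_i(A_ix_i^*-b_i)\in\partial h^*(\nu^*). \tag{5}$$

For (2), this uses the surjectivity of $[A_1\ \cdots\ A_n]$. For (1), the conjugate $h^*$ is zero.

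## 4 Derivation of the algorithm

### 4.1 Communication-friendly reformulation

A symmetric matrix $M\in\mathbb R^{n\times n}$ is a *$(\rho,\omega)$-averaging matrix* if

$$M\mathbf 1=\mathbf 1,\qquad\|M-P\|\le\rho\le\tfrac18,\qquad \max_i n\|Me_i\|^2\le\omega\le1+n\rho^2. \tag{6}$$

Given the first two conditions, $\omega=1+n\rho^2$ is always valid. Put

$$Q=I-M,\qquad \bar\chi=\chi+n\rho^2\chi_{\max},\qquad \mu_0=\frac1{\lambda\bar\chi}.$$

Note that $\omega\chi_i\le\bar\chi$.

We equip $\mathcal Y=(\mathbb R^m)^n$ with the **normalized** inner product $\langle y,y'\rangle=\frac1n\sum_i\langle y_i,y_i'\rangle$. Matrices of size $n\times n$ act on $\mathcal Y$ blockwise. For $v\in\mathcal Y$ define

$$R(x,v)=nM\operatorname{col}(A_1x_1-b_1,\dots,A_nx_n-b_n)+Qv. \tag{7}$$

The mean of the blocks of $R(x,v)$ is $\sum_i(A_ix_i-b_i)$, and $Q$ is invertible on $\ker P$. Hence $x$ is feasible for (1) if and only if $R(x,v)=0$ for some $v$.

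The slack variable $v$ comes from [1]. The additional factor $M$ spreads each node's contribution over the network, which will reduce the sampling noise.

Write the part of $R$ that is linear in $x$ as $Bx=\sum_iB_ix_i$. The adjoint of $B_i$ is $B_i^*y=A_i^\top(My)_i$.

**Lemma 1.** *We have $\|Bx\|^2\le\lambda\bar\chi\|x\|_\mu^2$ and $\|B_ix_i\|^2\le\lambda\omega\chi_i\mu_i\|x_i\|^2$. If the mean of the blocks of $y$ lies in $\operatorname{range}S$, then*

$$\lambda\|y\|^2\le4\Big(\sum_i\frac{\|B_i^*y\|^2}{L_i}+\frac{\|Qy\|^2}{\mu_0}\Big).$$

Let $y^*=\operatorname{col}(\nu^*,\dots,\nu^*)$. Let $v^*\in\ker P$ be the unique vector for which all blocks of $r^*=R(x^*,v^*)$ are equal. By (5), these blocks belong to $\partial h^*(\nu^*)$.

### 4.2 Chebyshev acceleration and clustering

We combine Chebyshev gossip [2], run to an adjustable accuracy as in [17], with exact averaging inside clusters. The clusters depend only on the network and, like $W$, are fixed in advance.

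**Lemma 2.** *For every $q\ge1$ there is a $(\rho,\omega)$-averaging matrix with $\rho=1/(8\sqrt q)$ and $\omega=1+n\rho^2/n_0$ that can be applied in $O(\sqrt{\kappa_W}\log(2q))$ rounds. With $n_0$ replaced by $1$, it can be chosen as a polynomial in $W$ of that degree. The matrix $P$ is $(0,1)$-averaging and can be applied in $2\Delta$ rounds.*

### 4.3 Base algorithm

We first specify what the network requires from one node, whose index we drop. Let $N$ divide $T$, and put

$$p=N/T,\qquad\delta=1/200,\qquad\beta=\delta\mu.$$

A *local solver* starts from $x^0$ and runs for $T$ steps. At step $t$ it receives $\eta^t\in\mathbb R^m$, which may depend on all earlier random choices. The history up to this moment determines a *virtual iterate* $x^t$. Using fresh private randomness, the solver returns $A\tilde x^t$, where $\tilde x^t$ has conditional mean $x^t$. After step $T$ it outputs a point $x^+$.

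We write $s^t=A^\top\eta^t$ and $\bar s=\frac1T\sum_ts^t$. Neither $s^t$ nor $x^t$ has to be computed.

**Definition 1.** A local solver is *admissible* if, for all square-integrable inputs and every fixed point $x^*$, with $s^*=-\nabla f(x^*)$,

$$\begin{aligned}\mathbb E\Big[&\frac1T\sum_{t=1}^T\langle s^t-s^*,x^t-x^*\rangle+\frac\mu4\|x^+-x^*\|^2+\frac1{4L}\|\bar s-s^*\|^2\\&+\frac\beta{16}\sum_{t=1}^T\big(\|x^t-x^{t-1}\|^2+p^2\|\tilde x^t-x^t\|^2\big)\Big]\le3\beta\|x^0-x^*\|^2.\end{aligned} \tag{8}$$

Algorithm 1 couples $n$ such solvers through a forward-reflected-backward dual update [18].

> **Algorithm 1.** $\mathrm{Epoch}(x^0,v^0,y^0)$
>
> 1. Set $\sigma=1/(\delta\lambda T)$, $z^0=y^0$, $r^0=R(x^0,v^0)$. Node $i$ starts a local solver at $x_i^0$ with parameters $T,N_i$.
> 2. For $t=1,\dots,T$:
>    - $y_i^t=\operatorname{prox}_{\sigma h^*}(z_i^{t-1}+\sigma r_i^{t-1})$ for all $i$;
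>    - $v^t=v^{t-1}-Qy^t/(\delta\mu_0T)$;
>    - node $i$ passes $(My^t)_i$ to its solver and receives $A_i\tilde x_i^t$;
>    - $r^t=R(\tilde x^t,v^t)$ and $z^t=y^t+\sigma(r^t-r^{t-1})$.
> 3. Return the solver outputs $x^+$, together with $v^+=v^0-QR(x^+,v^0)$ and $y^+=\frac1T\sum_{t=1}^Ty^t$.

We measure progress by

$$\Phi(x,v,y)=\|x-x^*\|_\mu^2+\mu_0\|v-v^*\|^2+\lambda\|y-y^*\|^2.$$

**Proposition 1.** *Suppose that all local solvers are admissible and that*

$$T\ge1600\sqrt{\bar\chi},\qquad N_i\ge1600\sqrt{\omega\chi_i}. \tag{9}$$

*Suppose also that $Pv^0=0$ and that the mean of the blocks of $y^0$ lies in $\operatorname{range}S$. Then $v^+,y^+$ have the same two properties, and*

$$\mathbb E\,\Phi(x^+,v^+,y^+)\le\tfrac12\Phi(x^0,v^0,y^0).$$

### 4.4 Local solvers

We need an admissible solver that uses $O(\sqrt\kappa)$ gradients and $O(N)$ products, however large $T$ is. We give one for $N\ge\sqrt\kappa$ and one for $N<\sqrt\kappa$.

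Both use a snapshot $\tilde c$, as in SVRG [19], and keep $A\tilde c$ in memory. They report

$$\tilde x^t=\tilde c+\frac{\xi^t}{p}\big(X(t)-\tilde c\big),\qquad\xi^t\sim\mathrm{Bernoulli}(p). \tag{10}$$

Here $X(t)$ is either $x^t$ or an unbiased estimate of it, independent of $\xi^t$. For the report it is evaluated only when $\xi^t=1$.

**Few gradients.** The first solver is a form of gradient sliding [14]. It has one proximal term for each of three time scales, an idea related to the mixtures of Bregman divergences of Zhang and Jaillet [20].

Consider three partitions of $(0,1]$:

- $\mathcal P_1$ has $T$ equal cells.
- $\mathcal P_2$ has $N$ equal cells.
- $\mathcal P_3$ has cells $J_k=(\tau_{k-1},\tau_k]$, where $\tau_k=(k/G)^2$ and $G=\lceil2\sqrt{L/\beta}\rceil$.

The solver builds a vector-valued step function $\phi$ from left to right. For a cell $I$, let $\phi_I$ be the mean of $\phi$ on $I$. Let $\phi_I^-$ be its mean on the preceding cell of the same partition, or $x^0$ if $I$ is the first cell.

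> **Algorithm 2.** Sliding solver
>
> 1. At step $t$, let $I_1$ be the $t$-th cell of $\mathcal P_1$, and let $I_2\in\mathcal P_2$ contain it. For each cell $I_3=J_k$ that meets $I_1$, in order, define the constant value of $\phi$ on $I_1\cap I_3$ by
> $$s^t+g_k+\beta\sum_{j=1}^3\frac{\phi-\phi^-_{I_j}}{|I_j|}=0. \tag{11}$$
> Here $g_k=\nabla f(\hat w_k)$ is computed once for each $k$, at $\hat w_k=\frac1{\tau_k}\big(\int_0^{\tau_{k-1}}\phi+|J_k|\phi^-_{J_k}\big)$.
> 2. Report (10) with $X(t)=x^t=\phi_{I_1}$ and $\tilde c=\phi^-_{I_2}$.
> 3. After step $T$, output $x^+=\int_0^1\phi$.

**Lemma 3.** *Algorithm 2 is admissible. It can be run with $O(\sqrt\kappa)$ gradients and $O(N+\sqrt\kappa)$ expected products. If $N=T$, it is deterministic and can be run with $O(\sqrt\kappa)$ gradients and $O(T)$ products.*

**Few products.** When $N<\sqrt\kappa$, many gradient steps must share one product. We then define the virtual iterates through exact minimizers that depend only on sums of inputs, in the spirit of "be the leader" [21].

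These minimizers are never computed. They are estimated without bias by the multilevel Monte Carlo device of Asi et al. [22], which Carmon et al. [23] used to remove logarithms from accelerated proximal point methods.

**Lemma 4.** *Let $\psi$ be smooth and strongly convex, with condition number at most $\kappa'$ and minimizer $w$. Given $\hat w$, one can draw a vector $\tilde w$ with*

$$\mathbb E\tilde w=w,\qquad \mathbb E\|\tilde w-w\|^2\le\tfrac1{400}\|\hat w-w\|^2,$$

*using $O(\sqrt{\kappa'})$ gradients of $\psi$ in expectation.*

Split the steps into $N$ phases $I_k=\{t_{k-1}+1,\dots,t_k\}$, where $t_k=k/p$. Let $\theta_t=p+1$ for the last step of a phase, and $\theta_t=p$ otherwise. Phase $k$ has a known center $\hat w_k$. For $t\in I_k$ define

$$w^t=\arg\min_w\Big\{\frac{\beta k}2\|w-\hat w_k\|^2+\sum_{j=t_{k-1}+1}^{t}\Big(\frac{f(w)+\langle s^j,w\rangle}T+\frac{\theta_j\beta k}2\|w-\hat w_k\|^2\Big)\Big\}. \tag{12}$$

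Each occurrence of $\mathrm{Est}(t)$ denotes a fresh draw from Lemma 4 for problem (12), started at $\hat w_k$. An index $j_{k-1}\in I_{k-1}$ is chosen at the end of the previous phase. For $t\in I_k$ set

$$x^t=kw^t-(k-1)w^{j_{k-1}},\qquad X(t)=k\,\mathrm{Est}(t)-(k-1)\,\mathrm{Est}(j_{k-1}). \tag{13}$$

The second terms are absent when $k=1$.

> **Algorithm 3.** Leader solver
>
> 1. Set $\hat w_1=\tilde c_1=x^0$.
> 2. At step $t\in I_k$, report (10) with $X(t)$ from (13) and $\tilde c=\tilde c_k$.
> 3. After step $t_k$, draw $j_k$ uniformly from $I_k$.
>    - If $k<N$, use fresh draws to set $\tilde c_{k+1}=X(t_k)$ and $\hat w_{k+1}=\big(k\,\mathrm{Est}(j_k)+\tilde c_{k+1}\big)/(k+1)$.
>    - If $k=N$, output $x^+=\mathrm{Est}(j_N)$.

**Lemma 5.** *Algorithm 3 is admissible. In expectation it uses $O(N+\sqrt\kappa)$ gradients and $O(N)$ products.*

## 5 Main results

### 5.1 Algorithm

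> **Algorithm 4.** Main algorithm, with parameters $q\ge1$ and $K$
>
> 1. Take the matrix $M$ of Lemma 2 for this $q$. Let $T$ and $N_i$ be the smallest elements of $\{1,2,4,\dots\}$ that satisfy (9).
> 2. Node $i$ uses Algorithm 2 if $N_i\ge\sqrt{\kappa_i}$, and Algorithm 3 otherwise.
> 3. Starting from $(x^0,0,0)$, apply Algorithm 1 $K$ times. Return the last primal point $x^{\rm out}$.

The initial error is measured by

$$\Phi_0=\|x^0-x^*\|_\mu^2+\lambda\|\nu^*\|^2+\frac2{\lambda\chi_{\max}}\sum_i\|A_ix_i^*-b_i\|^2.$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 4 satisfies $\mathbb E\|x^{\rm out}-x^*\|_\mu^2\le2^{-K}\Phi_0$. In particular, $\mathbb E\|x^{\rm out}-x^*\|^2\le\varepsilon$ once $K\ge\log_2\frac{\Phi_0}{\varepsilon\min_i\mu_i}$. Up to absolute constants, the costs are:*

- *$O(\sqrt{\kappa_i}\,K)$ expected gradients at node $i$;*
- *$O\Big(\big(1+\sqrt{(1+\frac n{qn_0})\chi_i}\,\big)K\Big)$ expected products at node $i$;*
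- *$O\Big(\sqrt{\kappa_W}\log(2q)\sqrt{\chi+n\chi_{\max}/q}\;K\Big)$ communication rounds.*

*For $q\ge n/n_0$, node $i$ therefore makes $O((1+\sqrt{\chi_i})K)$ expected products. The choice $M=P$ gives the same local counts with $O(\Delta\sqrt\chi\,K)$ rounds.*

Substituting (4) gives a direct comparison with [1, Theorem 1].

**Corollary 1.** *In the uniform setting, accuracy $\varepsilon$ is reached in expectation with $O(\sqrt{\kappa_f}\log\frac1\varepsilon)$ expected gradients per node and either of the following.*

*(a) For $q=1$: $O\big((1+\sqrt{\kappa_f\kappa_A/n_0})\log\frac1\varepsilon\big)$ expected products per node and $O\big(\sqrt{\kappa_f\kappa_A\kappa_W}\log\frac1\varepsilon\big)$ rounds.*

*(b) For $q=n/n_0$: $O\big((1+\sqrt{\kappa_f\kappa_A/n})\log\frac1\varepsilon\big)$ expected products per node and $O\big(\sqrt{\kappa_f\kappa_A\kappa_W}\log\frac{2n}{n_0}\log\frac1\varepsilon\big)$ rounds.*

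For the Laplacians of paths, cycles, square grids, stars and complete graphs, $n_0=\Omega(n)$. The same holds for the weighted paths in the communication lower bound of [1]. On these networks the full saving needs no additional communication, up to a constant factor.

If communication is restricted to multiplications by $W$, the bounds of Algorithm 4 hold with $n_0$ replaced by $1$.

Taking $q=1$, $N_i=T$ and Algorithm 2 at all nodes gives a deterministic method. It recovers the three bounds of [1], lowers the gradient count of node $i$ to $O(\sqrt{\kappa_i}\log\frac1\varepsilon)$, and applies to (2).

### 5.2 Lower bounds

We use the two-memory span model of [1], but we charge local operations to individual nodes and provide no oracle for $\nabla f_i^*$. Node $i$ holds a subspace $\mathcal M_i$ of primal vectors and a subspace $\mathcal H_i$ of constraint vectors. Initially $\mathcal M_i=\{0\}$ and $\mathcal H_i=\operatorname{span}\{b_i\}$. Three operations enlarge these subspaces.

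1. A gradient call at node $i$ adds $\nabla f_i(x)$ to $\mathcal M_i$, for one $x\in\mathcal M_i$.
2. A product at node $i$ adds $A_ix$ to $\mathcal H_i$ for one $x\in\mathcal M_i$, or adds $A_i^\top y$ to $\mathcal M_i$ for one $y\in\mathcal H_i$.
3. A communication round adds to each $\mathcal H_i$ the subspaces $\mathcal H_j$ of its neighbors.

The output must satisfy $x_i^{\rm out}\in\mathcal M_i$. All choices may depend on the problem constants, the graph, the $b_i$, the vectors computed so far at any node, and random bits. A *deterministic* method uses no random bits.

Algorithm 4 for problem (1), started at $x^0=0$, belongs to this class. As in [1], the hard instances live in $\ell_2$. They satisfy $S\succeq\lambda I$, and the proof of Theorem 1 applies to them unchanged.

By (3), every instance has $\sum_i\chi_i/\kappa_i\ge1$. The next theorem asks for slightly more. In the uniform setting, its condition reads $\kappa_A\ge2$.

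**Theorem 2.** *Let $L_i\ge\mu_i>0$, $\chi_i>0$ and $\lambda>0$ satisfy $\sum_i\chi_i/\kappa_i\ge2$. There are an instance of (1) with these constants and $\chi=\sum_i\chi_i$, and a number $c>0$, with the following property. On any graph, if a method achieves $\mathbb E\|x^{\rm out}-x^*\|^2\le\varepsilon$, then every node $i$ makes in expectation at least*

$$\tfrac14\sqrt{\kappa_i-1}\,\ln\tfrac c\varepsilon\ \text{ gradient calls}\qquad\text{and}\qquad\tfrac16\sqrt{\chi_i}\,\ln\tfrac c\varepsilon\ \text{ products}.$$

Thus, for $q\ge n/n_0$ and small $\varepsilon$, the gradient count of Theorem 1 is optimal at every node with $\kappa_i\ge2$. The product count is optimal at every node with $\chi_i\ge1$. Both statements hold even if communication is free.

**Theorem 3.** *Consider the uniform setting with $n\ge2$ and $\kappa_A\ge2$. There is $c>0$, depending only on $n,L_f,\mu_f,L_A,\mu_A$, with the following property. Any deterministic method that achieves $\|x^{\rm out}-x^*\|^2\le\varepsilon$ on all instances of the family in Appendix C.3 makes at least*

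$$\tfrac n{24}\sqrt{\kappa_f\kappa_A}\,\ln\tfrac c\varepsilon$$

*products in total on one of them. For $x^0=0$, the quantity $\Phi_0$ is bounded uniformly over this family.*

**Scope.** Our local counts measure work rather than parallel time. Different nodes multiply at different steps, so there is no conflict with the lower bound of [1] on synchronized matrix rounds. We do not know whether the factor $\log(2n/n_0)$ in Corollary 1(b) is necessary. The lower bounds are proved for span methods only. We have not optimized the absolute constants and report no experiments.

# Appendix

## A Missing proofs from Section 4

All random vectors below are square integrable. This follows by induction, since each is obtained from earlier ones by Lipschitz maps, finite random choices, or Lemma 4.

### A.1 Proof of Lemma 1

Every block of $PBx$ equals $\sum_iA_ix_i$, so $\|PBx\|^2\le\lambda\chi\|x\|_\mu^2$. The orthogonal component is $(I-P)Bx=n(M-P)\operatorname{col}(A_ix_i)$. Its squared norm in $\mathcal Y$ is at most

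$$n\rho^2\sum_i\|A_ix_i\|^2\le\lambda n\rho^2\chi_{\max}\|x\|_\mu^2.$$

This proves the first bound. The second follows from $\|B_ix_i\|^2=n\|Me_i\|^2\|A_ix_i\|^2$.

For the third, let $\nu\in\operatorname{range}S$ be the mean of the blocks of $y$, and let $y^\perp=y-Py$. The adjoint form of the first bound is $\sum_i\|B_i^*y^\perp\|^2/\mu_i\le\lambda\bar\chi\|y^\perp\|^2$. Since $B_i^*Py=A_i^\top\nu$ and $L_i\ge\mu_i$,

$$\lambda\|Py\|^2\le\nu^\top S\nu=\sum_i\frac{\|B_i^*(y-y^\perp)\|^2}{L_i}\le2\sum_i\frac{\|B_i^*y\|^2}{L_i}+2\lambda\bar\chi\|y^\perp\|^2.$$

Add $\lambda\|y^\perp\|^2\le\lambda\bar\chi\|y^\perp\|^2$. The claim follows from $\|Qy\|\ge\frac78\|y^\perp\|$ and $3(8/7)^2\le4$. ∎

### A.2 Proof of Lemma 2

Take the degree-$l$ Chebyshev polynomial for the spectral interval of $W$, normalized to equal $1$ at zero. On that interval its absolute value is at most

$$2\Big(\frac{\sqrt{\kappa_W}-1}{\sqrt{\kappa_W}+1}\Big)^l\le2e^{-2l/\sqrt{\kappa_W}}.$$

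If $\kappa_W=1$, use the linear polynomial that vanishes at the positive eigenvalue. With $l=\lceil\frac12\sqrt{\kappa_W}\ln(2/\rho)\rceil$, we obtain a polynomial $M_0$ in $W$ such that $M_0\mathbf 1=\mathbf 1$ and $\|M_0-P\|\le\rho$.

Let $d=\lceil\sqrt{\kappa_W}\rceil$. Choose a maximal set of roots with pairwise distances greater than $2d$, and grow a breadth-first forest from them. By maximality, every tree has depth at most $2d$. Every tree also contains the ball of radius $d$ around its root, so it has at least $n_0$ nodes.

Let $\Pi$ be the orthogonal projector that averages within each tree. Summing towards the roots and broadcasting back applies $\Pi$ in $4d$ rounds. Put $M=\Pi M_0\Pi$. Then $M-P=\Pi(M_0-P)\Pi$ has norm at most $\rho$, and

$$n\|Me_i\|^2=1+n\|(M-P)e_i\|^2\le1+n\rho^2\|\Pi e_i\|^2\le1+n\rho^2/n_0.$$

Taking $\Pi=I$ gives the polynomial version. A single breadth-first tree applies $P$ in at most $2\Delta$ rounds. ∎

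### A.3 Proof of Proposition 1

Since $PQ=0$, we have $Pv^+=0$. For (2), the range condition is vacuous. For (1), the proximal operator is the identity, and the block mean of every $r^t$ lies in $\operatorname{range}S$ by feasibility. By induction, so do the block means of $y^t$ and $z^t$, and hence that of $y^+$.

Write $\Phi=\Phi(x^0,v^0,y^0)$ and $p_i=N_i/T$, and define

$$\mathcal D=\mathbb E\sum_{t=1}^T\Big(\|x^t-x^{t-1}\|_\mu^2+\mu_0\|v^t-v^{t-1}\|^2+\sum_i\mu_ip_i^2\|\tilde x_i^t-x_i^t\|^2\Big),$$

$$\mathcal C=\frac1T\,\mathbb E\sum_{t=1}^T\langle r^t-r^*,y^t-y^*\rangle.$$

**Step 1: primal and slack variables.** We have $Qy^*=0$ and $Qy^t=\delta\mu_0T(v^{t-1}-v^t)$. Therefore

$$\frac1T\sum_t\langle Q(y^t-y^*),v^t-v^*\rangle=\frac{\delta\mu_0}2\Big(\|v^0-v^*\|^2-\|v^T-v^*\|^2-\sum_t\|v^t-v^{t-1}\|^2\Big),$$

$$\frac{\|Q(y^+-y^*)\|^2}{4\mu_0}=\frac{\delta^2\mu_0}4\|v^0-v^T\|^2\le\frac{\delta\mu_0}2\big(\|v^0-v^*\|^2+\|v^T-v^*\|^2\big).$$

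Add the expectations of these two relations to inequality (8) for all nodes. By (5), $s_i^t-s_i^*=B_i^*(y^t-y^*)$. The inner products at step $t$ therefore sum to $\langle R(x^t,v^t)-r^*,y^t-y^*\rangle$.

The noise $b^t=r^t-R(x^t,v^t)=B(\tilde x^t-x^t)$ has mean zero given the history that determines $y^t$. So the inner products contribute exactly $\mathcal C$. Applying Lemma 1 to $y^+-y^*$, we get

$$\mathcal C+\mathbb E\Big[\frac14\|x^+-x^*\|_\mu^2+\frac\lambda{16}\|y^+-y^*\|^2\Big]+\frac\delta{16}\mathcal D\le3\delta\big(\|x^0-x^*\|_\mu^2+\mu_0\|v^0-v^*\|^2\big). \tag{14}$$

**Step 2: dual variable.** Let $g^t=(z^{t-1}+\sigma r^{t-1}-y^t)/\sigma$. Then $g_i^t\in\partial h^*(y_i^t)$ and $z^t-z^{t-1}=\sigma(r^t-g^t)$. Monotonicity of $\partial h^*$ gives $\langle g^t-r^*,y^t-y^*\rangle\ge0$. Hence

$$\begin{aligned}2\sigma\langle r^t-r^*,y^t-y^*\rangle&\ge2\langle z^t-z^{t-1},y^t-y^*\rangle\\&=\|z^t-y^*\|^2-\|z^{t-1}-y^*\|^2+\|y^t-z^{t-1}\|^2-\sigma^2\|r^t-r^{t-1}\|^2.\end{aligned}$$

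Summing over $t$ gives

$$-\mathcal C\le\frac{\delta\lambda}2\|y^0-y^*\|^2+\frac1{2\delta\lambda T^2}\,\mathbb E\sum_t\|r^t-r^{t-1}\|^2. \tag{15}$$

With $b^0=0$,

$$r^t-r^{t-1}=B(x^t-x^{t-1})+Q(v^t-v^{t-1})+b^t-b^{t-1}.$$

The reports of different nodes are conditionally independent, so $\mathbb E\|b^t\|^2=\sum_i\mathbb E\|B_i(\tilde x_i^t-x_i^t)\|^2$. Lemma 1 and $\|Q\|^2\le2=2\lambda\bar\chi\mu_0$ yield

$$\mathbb E\sum_t\|r^t-r^{t-1}\|^2\le8\lambda\,\mathbb E\sum_t\Big(\bar\chi\|x^t-x^{t-1}\|_\mu^2+\bar\chi\mu_0\|v^t-v^{t-1}\|^2+\sum_i\omega\chi_i\mu_i\|\tilde x_i^t-x_i^t\|^2\Big).$$

By (9), $\bar\chi\le\delta^2T^2/64$ and $\omega\chi_i\le\delta^2T^2p_i^2/64$. The last term of (15) is thus at most $\delta\mathcal D/16$. Adding (14) and (15) and multiplying by $16$,

$$\mathbb E\big[4\|x^+-x^*\|_\mu^2+\lambda\|y^+-y^*\|^2\big]\le48\delta\Phi\le\tfrac14\Phi. \tag{16}$$

**Step 3: the new slack.** Since $Qr^*=0$,

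$$v^+-v^*=(I-Q^2)(v^0-v^*)-QB(x^+-x^*).$$

On $\ker P$ we have $\|I-Q^2\|\le17/64$, and also $\|Q\|\le9/8$. By Lemma 1,

$$\mu_0\|v^+-v^*\|^2\le\tfrac14\mu_0\|v^0-v^*\|^2+3\|x^+-x^*\|_\mu^2.$$

Together with (16), this gives $\mathbb E\,\Phi(x^+,v^+,y^+)\le\Phi/2$. ∎

### A.4 A comparison point

The proofs of Lemmas 3 and 5 share the notation

$$D(x)=f(x)-f(x^*)+\langle s^*,x-x^*\rangle,\qquad u=x^*-\frac{\bar s-s^*}L,$$

$$\Gamma=\frac1T\sum_t\langle s^t-s^*,x^t-x^*\rangle+\frac1{4L}\|\bar s-s^*\|^2.$$

We have $\frac\mu2\|x-x^*\|^2\le D(x)\le\frac L2\|x-x^*\|^2$. Moreover, $\langle\bar s-s^*,x^*-u\rangle=\|\bar s-s^*\|^2/L$ and $\beta\le L/18$. It follows that

$$\frac1T\sum_t\langle s^t-s^*,x^t-u\rangle-D(u)-\frac{9\beta}2\|u-x^*\|^2\ge\Gamma. \tag{17}$$

The point $u$ depends on the whole run. We substitute it only into inequalities that hold for every realization and every comparison point.

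### A.5 Proof of Lemma 3

For a cell $I$, let $V_I=\frac1{|I|}\int_I\|\phi-\phi_I^-\|^2$. The three-point identity and Jensen's inequality give

$$\frac2{|I|}\int_I\langle\phi-\phi_I^-,\phi-u\rangle\ge V_I+\|\phi_I-u\|^2-\|\phi_I^--u\|^2.$$

Take the inner product of (11) with $\phi-u$ and integrate. The distances telescope along each partition, so

$$\frac1T\sum_t\langle s^t,x^t-u\rangle+\sum_k|J_k|\langle g_k,\phi_{J_k}-u\rangle\le\frac{3\beta}2\|x^0-u\|^2-\frac\beta2\sum_{j=1}^3\sum_{I\in\mathcal P_j}V_I. \tag{18}$$

Let $w_0=x^0$ and $w_k=\frac1{\tau_k}\int_0^{\tau_k}\phi$. Then

$$w_k-\hat w_k=\frac{|J_k|}{\tau_k}(\phi_{J_k}-\phi_{J_k}^-),\qquad \frac{|J_k|^2}{\tau_k}\le\frac4{G^2}\le\frac\beta L.$$

Smoothness at $\hat w_k$, followed by convexity, gives

$$\begin{aligned}\tau_kf(w_k)&\le\tau_k\big(f(\hat w_k)+\langle g_k,w_k-\hat w_k\rangle\big)+\tfrac\beta2V_{J_k}\\&\le\tau_{k-1}f(w_{k-1})+|J_k|\big(f(u)+\langle g_k,\phi_{J_k}-u\rangle\big)+\tfrac\beta2V_{J_k}.\end{aligned}$$

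Sum over $k$ and add (18). Since $w_G=x^+=\frac1T\sum_tx^t$, the result is

$$D(x^+)-D(u)+\frac1T\sum_t\langle s^t-s^*,x^t-u\rangle+\frac\beta2\sum_{j=1}^2\sum_{I\in\mathcal P_j}V_I\le3\beta\|x^0-x^*\|^2+3\beta\|u-x^*\|^2.$$

Let $\tilde c^t$ be the snapshot at step $t$. By Jensen's inequality,

$$\sum_{I\in\mathcal P_1}V_I\ge\sum_t\|x^t-x^{t-1}\|^2,\qquad\sum_{I\in\mathcal P_2}V_I\ge p\sum_t\|x^t-\tilde c^t\|^2.$$

The conditional variance of (10) is at most $\|x^t-\tilde c^t\|^2/p$. Taking expectations and using (17) proves (8).

**Cost.** There are $G=O(\sqrt\kappa)$ gradient calls. All other updates are linear combinations with known scalar coefficients. We can therefore store each vector as a pair $(a,\eta)$ representing $a+A^\top\eta$, with $s^t$ stored as $(0,\eta^t)$.

An explicit vector is needed only for the $G$ query points, the $N$ snapshots, the steps with $\xi^t=1$, and the output. Each costs at most two products, and $\mathbb E\sum_t\xi^t=N$.

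If $N=T$, then $\tilde x^t=x^t$. Computing $s^t$ and $Ax^t$ directly takes $2T$ products. ∎

### A.6 Proof of Lemma 4

For an $L'$-smooth convex function, $l$ steps of Nesterov's method started at $a$ give an objective gap of at most $4L'\|a-w\|^2/(l+2)^2$ [24, Theorem 2.2.2]. By strong convexity, a run of $\lceil12\sqrt{\kappa'}\rceil$ steps divides the distance to $w$ by at least $4$.

Let $a_j$ be the result of $j+3$ consecutive runs from $\hat w$, and let $d=\|\hat w-w\|$. Then $\|a_j-w\|\le4^{-j}d/64$. Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and put

$$\tilde w=a_0+2^J(a_J-a_{J-1}).$$

The expectation of $\tilde w$ telescopes to $w$. Its variance is at most

$$\sum_{j\ge1}2^j\|a_j-a_{j-1}\|^2\le\frac{25d^2}{64^2}\sum_{j\ge1}8^{-j}\le\frac{d^2}{400}.$$

The expected number of runs is $\mathbb EJ+3=5$. ∎

### A.7 Proof of Lemma 5

Let $\epsilon=1/400$ and $\bar w_k=w^{j_k}$, with $\bar w_0=x^0$. Define

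$$c_k=k\hat w_k-(k-1)\bar w_{k-1}.$$

Then $c_1=x^0$, and $x^t-c_k=k(w^t-\hat w_k)$ for $t\in I_k$. Let $x_-^t=c_k$ at the first step of phase $k$, and $x_-^t=x^{t-1}$ at the other steps. Put $V_0=0$ and

$$V_k=p\sum_{t\in I_k}\mathbb E\|x^t-c_k\|^2=\mathbb E\|x^{j_k}-c_k\|^2,\qquad V_k'=\mathbb E\|x^{t_k}-c_k\|^2,$$

$$\mathcal V=\sum_{k=1}^N(V_k+V_k'),\qquad\mathcal I=\sum_{t=1}^T\mathbb E\|x^t-x_-^t\|^2.$$

**Step 1: estimation errors.** For $t\in I_k$, Lemma 4 shows that $k(\mathrm{Est}(t)-w^t)$ has conditional mean zero and conditional second moment at most $\epsilon\|x^t-c_k\|^2$. In particular, $X(t)$ and $\tilde x^t$ are conditionally unbiased for $x^t$.

With the draw of $\mathrm{Est}(j_k)$ that defines $\hat w_{k+1}$, we have

$$c_{k+1}=\tilde c_{k+1}+k\big(\mathrm{Est}(j_k)-\bar w_k\big).$$

Thus $\mathbb E\|\tilde c_k-c_k\|^2\le\epsilon V_{k-1}$ for all $k$.

For $k<N$, the vector $\zeta_k=c_{k+1}-x^{t_k}$ is a sum of three conditionally independent centered errors. They are drawn after $x^{t_k}$ and $j_k$ are determined. So the $\zeta_k$ are martingale differences, and

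$$Z:=\sum_{k<N}\mathbb E\|\zeta_k\|^2\le\epsilon\sum_{k<N}(V_k'+V_{k-1}+V_k)\le2\epsilon\mathcal V. \tag{19}$$

For $t\in I_k$,

$$\begin{aligned}p\,\mathbb E\|\tilde x^t-x^t\|^2&\le\mathbb E\|X(t)-\tilde c_k\|^2=\mathbb E\|X(t)-x^t\|^2+\mathbb E\|x^t-\tilde c_k\|^2\\&\le(2+\epsilon)\,\mathbb E\|x^t-c_k\|^2+3\epsilon V_{k-1}.\end{aligned}$$

Multiplying by $p$ and summing gives $p^2\sum_t\mathbb E\|\tilde x^t-x^t\|^2\le3\mathcal V$. Also $\sum_t\mathbb E\|x^t-x^{t-1}\|^2\le2\mathcal I+2Z$. Hence

$$\mathbb E\sum_t\big(\|x^t-x^{t-1}\|^2+p^2\|\tilde x^t-x^t\|^2\big)\le2\mathcal I+4\mathcal V. \tag{20}$$

Finally, since $\mu\epsilon/4=\beta/8$,

$$\frac\mu4\mathbb E\|x^+-x^*\|^2\le\frac\mu4\mathbb E\|\bar w_N-x^*\|^2+\frac{\mu\epsilon}4V_N\le\mathbb ED(\bar w_N)+\frac\beta8\mathcal V. \tag{21}$$

**Step 2: one phase.** Fix $k$. For $t\in I_k$ let

$$\ell_t(x)=\frac kTD\Big(\frac{(k-1)\bar w_{k-1}+x}k\Big)+\frac1T\langle s^t-s^*,x\rangle+\frac{\theta_t\beta}2\|x-c_k\|^2.$$

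For $t_{k-1}\le t\le t_k$ let

$$\Psi_t(x)=\frac\beta2\|x-c_k\|^2+\sum_{j=t_{k-1}+1}^t\ell_j(x).$$

Under the substitution $x=kw-(k-1)\bar w_{k-1}$, the function $\Psi_t$ equals $k$ times the objective of (12), up to a constant. Hence, for $t\in I_k$, the point $x^t$ minimizes $\Psi_t$ and the point $x_-^t$ minimizes $\Psi_{t-1}$. By $\beta$-strong convexity,

$$\min\Psi_t\ge\min\Psi_{t-1}+\frac\beta2\|x^t-x_-^t\|^2+\ell_t(x^t).$$

We have $\min\Psi_{t_{k-1}}=0$. Since $\sum_{t\in I_k}\theta_t=2$, the function $\Psi_{t_k}$ is $3\beta$-strongly convex, so

$$\min\Psi_{t_k}\le\Psi_{t_k}(u)-\frac{3\beta}2\|u-x^{t_k}\|^2.$$

Combine these inequalities and use the convexity of $D$ in $\Psi_{t_k}(u)$. This gives

$$\begin{aligned}\sum_{t\in I_k}\Big(&\frac kTD(w^t)+\frac1T\langle s^t-s^*,x^t-u\rangle+\frac{\theta_t\beta}2\|x^t-c_k\|^2+\frac\beta2\|x^t-x_-^t\|^2\Big)\\&\le\frac{(k-1)D(\bar w_{k-1})+D(u)}N+\frac{3\beta}2\big(\|u-c_k\|^2-\|u-x^{t_k}\|^2\big).\end{aligned} \tag{22}$$

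**Step 3: summing the phases.** Since $j_k$ is uniform on $I_k$,

$$\frac kT\sum_{t\in I_k}\mathbb ED(w^t)=\frac kN\mathbb ED(\bar w_k).$$

These terms telescope to $\mathbb ED(\bar w_N)$. For the distances,

$$\sum_k\big(\|u-c_k\|^2-\|u-x^{t_k}\|^2\big)\le\|u-x^0\|^2+\sum_{k<N}\big(\|\zeta_k\|^2+2\langle\zeta_k,x^{t_k}-x^*\rangle\big)+2\Big\langle\sum_{k<N}\zeta_k,\,x^*-u\Big\rangle.$$

The martingale property gives $\mathbb E\langle\zeta_k,x^{t_k}-x^*\rangle=0$ and $\mathbb E\|\sum_k\zeta_k\|^2=Z$. By Young's inequality, the expectation of the right-hand side is at most

$$2\|x^0-x^*\|^2+3\,\mathbb E\|u-x^*\|^2+2Z.$$

Summing (22) over $k$ and applying (17), we obtain

$$\mathbb E\big[\Gamma+D(\bar w_N)\big]+\frac\beta2(\mathcal V+\mathcal I)\le3\beta\|x^0-x^*\|^2+3\beta Z.$$

By (19), $3Z\le\mathcal V/8$. Together with (21), this yields

$$\mathbb E\Big[\Gamma+\frac\mu4\|x^+-x^*\|^2\Big]+\frac\beta4\mathcal V+\frac\beta2\mathcal I\le3\beta\|x^0-x^*\|^2.$$

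Now (20) implies (8).

**Cost.** The solver stores partial sums of the $\eta^t$, so one product forms the linear term of (12). The condition number of (12) in phase $k$ is at most $1+L/(\beta Nk)$.

In expectation, phase $k$ has one step with $\xi^t=1$ and at most five calls to $\mathrm{Est}$. Each call concerns phase $k$ or phase $k-1$. The expected number of products is therefore $O(N)$. The expected number of gradients is

$$O\Big(\sum_{k=1}^N\Big(1+\sqrt{\frac\kappa{Nk}}\Big)\Big)=O(N+\sqrt\kappa).\qquad∎$$

## B Proof of Theorem 1

Since $\omega\chi_i\le\bar\chi$, we have $N_i\le T$. Both are powers of two, so $N_i$ divides $T$. The solvers are admissible by Lemmas 3 and 5. Applying Proposition 1 conditionally to each epoch gives

$$\mathbb E\|x^{\rm out}-x^*\|_\mu^2\le2^{-K}\Phi(x^0,0,0).$$

By definition, $Qv^*=-n(M-P)\operatorname{col}(A_ix_i^*-b_i)$. Hence

$$\mu_0\|v^*\|^2\le\Big(\frac87\Big)^2\frac{n\rho^2}{\lambda\bar\chi}\sum_i\|A_ix_i^*-b_i\|^2\le\frac2{\lambda\chi_{\max}}\sum_i\|A_ix_i^*-b_i\|^2.$$

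Since $\|y^*\|=\|\nu^*\|$, it follows that $\Phi(x^0,0,0)\le\Phi_0$.

Consider one epoch at node $i$. We apply Lemma 3 if $N_i\ge\sqrt{\kappa_i}$ and Lemma 5 otherwise. In both cases the node uses $O(\sqrt{\kappa_i})$ gradients and $O(N_i)=O(1+\sqrt{\omega\chi_i})$ products in expectation. Computing $r^0$ and $v^+$ takes two more products.

An epoch applies $M$ a total of $O(T)=O(\sqrt{\bar\chi})$ times. Lemma 2 gives $\omega\le1+n/(qn_0)$ and $\bar\chi\le\chi+n\chi_{\max}/q$, at a cost of $O(\sqrt{\kappa_W}\log(2q))$ rounds per application. For $M=P$ it gives $\omega=1$ and $\bar\chi=\chi$, at a cost of at most $2\Delta$ rounds. ∎

## C Proofs of the lower bounds

### C.1 Example operator

We use Nesterov's chain construction [24]. Define $E:\ell_2\to\ell_2$ by $Ee_k=e_k-e_{k+1}$, so that $\|E\|\le2$. Let $\mathcal R_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $\mathcal R_0=\{0\}$. Then

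$$E\mathcal R_k\subseteq\mathcal R_{k+1},\qquad E^\top\mathcal R_k\subseteq\mathcal R_k.$$

**Lemma 6.** *Let $a>0$, and let $z^*$ be a nonzero multiple of $(I+aEE^\top)^{-1}e_1$. Let $z$ be a random vector and $k$ a random integer such that $z\in\mathcal R_k$ and $\mathbb E\|z-z^*\|^2\le\varepsilon$. Then*

$$\mathbb Ek\ge\frac{\sqrt a}2\ln\frac{\|z^*\|^2}\varepsilon.$$

*Proof.* Let $\theta\in(0,1)$ solve $a(1-\theta)^2=\theta$. For $j\ge2$, we have $(EE^\top z)_j=2z_j-z_{j-1}-z_{j+1}$. So $I+aEE^\top$ maps $(\theta^j)_{j\ge1}$ to $(\theta+a\theta(1-\theta))e_1$, and $z^*$ is a geometric sequence with ratio $\theta$.

Since $\ln(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=a^{-1/2}$,

$$\|z-z^*\|^2\ge\theta^{2k}\|z^*\|^2\ge e^{-2k/\sqrt a}\|z^*\|^2.$$

Take expectations and apply Jensen's inequality. ∎

### C.2 Proof of Theorem 2

**Example functions and matrices.** The constraint space is $\ell_2^n$, and $\iota_i$ embeds $\ell_2$ as its $i$-th component. Node $i$ has the variable $x_i=(u_i,v_i,w_i)\in\ell_2\times\ell_2\times\ell_2^n$. Let $\Sigma=\sum_j\chi_j/\kappa_j\ge2$, and set

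$$f_i(x_i)=\frac{\mu_i}2\|u_i\|^2+\frac{L_i-\mu_i}8\|E^\top u_i\|^2-\langle e_1,u_i\rangle+\frac{\mu_i}2\|v_i\|^2+\frac{L_i}2\|w_i\|^2,$$

$$A_ix_i=\alpha_i\,\iota_iEv_i+\gamma_iw_i,\qquad b_i=\iota_ie_1,\qquad\alpha_i^2=\frac{\lambda\mu_i\chi_i}8,\qquad\gamma_i^2=\frac{\lambda\mu_i\chi_i}\Sigma.$$

Assumption 1 holds because $\|E\|\le2$. Assumption 2 holds because

$$\|A_i\|^2\le4\alpha_i^2+\gamma_i^2\le\lambda\mu_i\chi_i,\qquad S\succeq\sum_j\frac{\gamma_j^2}{L_j}I=\lambda I.$$

By (5), $v_i^*=-\frac{\alpha_i}{\mu_i}E^\top\nu_i^*$ and $w_j^*=-\frac{\gamma_j}{L_j}\nu^*$, where $\nu_i^*$ is the $i$-th component of $\nu^*$. Substituting into the constraint, and minimizing over $u_i$ separately, gives

$$\nu_i^*=-\frac1\lambda\Big(I+\frac{\chi_i}8EE^\top\Big)^{-1}e_1,\qquad u_i^*=\frac1{\mu_i}\Big(I+\frac{\kappa_i-1}4EE^\top\Big)^{-1}e_1.$$

**Gradient calls.** The $u_i$-part of $A_i^\top y$ is zero. Hence, after $k$ gradient calls at node $i$, the $u_i$-part of every vector in $\mathcal M_i$ lies in $\mathcal R_k$. If $\kappa_i>1$, Lemma 6 with $a=(\kappa_i-1)/4$ gives the first bound. If $\kappa_i=1$, that bound is trivial.

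**Products.** Suppose that node $i$ has made $k$ products. We claim that the following vectors lie in $\mathcal R_{k+1}$:

- the $v_i$-parts of vectors in $\mathcal M_i$;
- the $i$-th components of the $w_j$-parts of vectors in $\mathcal M_j$, for all $j$;
- the $i$-th components of vectors in $\mathcal H_j$, for all $j$.

The claim holds initially. Gradient calls, communication and products at other nodes only rescale and combine these vectors. A product at node $i$ reaches at most one new coordinate. This proves the claim.

The $i$-th component of $w_1^*$ is a nonzero multiple of $\nu_i^*$. Lemma 6 with $a=\chi_i/8$ gives

$$\mathbb Ek+1\ge\frac{\sqrt{\chi_i}}{4\sqrt2}\ln\frac{c_i}\varepsilon$$

for some $c_i>0$ that depends only on the instance. Absorb the additive $1$ into $c_i$ and use $4\sqrt2<6$. Taking $c$ to be the least of the finitely many constants completes the proof. ∎

### C.3 Proof of Theorem 3

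We adapt the resisting-oracle argument of Woodworth and Srebro [9].

**The family.** Let $U_1,U_2,\dots$ be subsets of $\{1,\dots,n\}$, each of size $\lceil n/2\rceil$. Let $D_i$ be the diagonal operator on $\ell_2$ whose $k$-th entry is $1$ if $i\in U_k$ and $0$ otherwise. For $x_i=(v_i,w_i)\in\ell_2\times\ell_2$, set

$$f_i(x_i)=\frac{\mu_f}2\|v_i\|^2+\frac{L_f}2\|w_i\|^2,\qquad A_ix_i=\sqrt{L_A/8}\,ED_iv_i+\sqrt{\mu_A}\,w_i,\qquad b_i=e_1.$$

Then $\|A_i\|^2\le L_A/2+\mu_A\le L_A$ and $A_iA_i^\top\succeq\mu_AI$, so the instance belongs to the uniform setting.

Since $\sum_iD_i^2=\lceil n/2\rceil I$, conditions (5) give

$$\nu^*=-\frac{L_f}{\mu_A}(I+aEE^\top)^{-1}e_1,\qquad w_i^*=-\frac{\sqrt{\mu_A}}{L_f}\nu^*,\qquad a=\frac{\lceil n/2\rceil}n\cdot\frac{\kappa_f\kappa_A}8\ge\frac{\kappa_f\kappa_A}{16}.$$

These vectors do not depend on the sets $U_k$. Since $\|x_i^*\|\le\sqrt{L_A}\|\nu^*\|/\mu_f$, the quantity $\Phi_0$ is bounded uniformly over the family.

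**The adversary.** Order all products by time, breaking ties arbitrarily, and split them into stages of $\lfloor n/2\rfloor$ products. During stage $k$, the adversary answers each product at node $i$ as if $i\notin U_k$. At the end of the stage it chooses $U_k$ among the nodes that made no product in that stage. There are at least $\lceil n/2\rceil$ such nodes.

We claim that until the end of stage $k$, all $v$-parts lie in $\mathcal R_{k-1}$, while all $w$-parts and all vectors in the $\mathcal H_j$ lie in $\mathcal R_k$. This is true initially, and the claim for one stage implies it at the start of the next. Each operation preserves it:

- Gradient calls and communication only rescale and combine these vectors.
- If $v\in\mathcal R_{k-1}$, then $ED_iv$ lies in $\mathcal R_k$ and depends only on $U_1,\dots,U_{k-1}$.
- If $y\in\mathcal R_k$ and $i\notin U_k$, then $D_iE^\top y$ lies in $\mathcal R_{k-1}$ and depends only on $U_1,\dots,U_{k-1}$.

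The answers are therefore well defined and consistent with the later choices. When the method stops, the adversary fixes the current set as above and the remaining sets arbitrarily. On the resulting instance, the deterministic method repeats the same run. It must stop, since otherwise the constructed sets would define an instance on which it fails.

If the method stops in stage $k$, then $w_1^{\rm out}\in\mathcal R_k$. Lemma 6 gives

$$k-1\ge\frac{\sqrt a}2\ln\frac c\varepsilon,\qquad c=e^{-2/\sqrt a}\|w_1^*\|^2.$$

The number of products is at least

$$\lfloor n/2\rfloor(k-1)\ge\frac n{24}\sqrt{\kappa_f\kappa_A}\,\ln\frac c\varepsilon.\qquad∎$$
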